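# $\mathcal H$-Consistency at Every Score Bound: Lower Bounds and a Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri, and Zhong [2023a] extended the study of multi-class $\mathcal H$-consistency bounds to hypothesis sets whose scores at an input $x$ fill an interval $[-\Lambda(x),\Lambda(x)]$. With two classes, the logistic loss admits such a bound however small $\Lambda$ is. Can any single convex loss do the same with $n\ge3$ classes?

We first show that the usual kinds of convex loss cannot. For every convex loss that is differentiable at the origin, the worst-case excess zero-one error of near-minimizers is at least $1/3$ in the limit $\Lambda\to0$ ($1/5$ if $n=3$), even with zero minimizability gaps. These constants are exact. For label-symmetric convex losses that are shift-invariant, or sum-to-zero constrained with $n\ge4$, the best constant lies between $\frac13-\frac1{2n}$ and $\frac13$, with no smoothness assumption.

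We then show that the answer is nevertheless yes. The logistic loss plus one polyhedral penalty, which does not depend on $\Lambda$, admits the bound $\Gamma(r)=\sqrt{(2+\mathbb E[1/\Lambda(x)])\,r}$ for every $n$ and every bounded hypothesis set, whenever the expectation is finite. A consequence of the lower bounds is that several bounded-set guarantees stated by Mao et al. do not hold in the multi-class case.

## 1 Introduction

An $\mathcal H$-consistency bound converts the surrogate estimation error of a hypothesis into a guarantee on its classification error [Awasthi et al., 2022a,b]. Most multi-class bounds assume that the scores can take any real value. Mao, Mohri, and Zhong [2023a], henceforth MMZ, proposed to drop this assumption. They considered hypothesis sets $\overline{\mathcal H}$ in which each score at $x$ ranges over $[-\Lambda(x),\Lambda(x)]$.

In this model the level $\Lambda(x)$ varies with the input, while the loss stays fixed. For linear predictors it equals $W\|x\|+B$, and without a bias term it can be arbitrarily small. A loss that serves all bounded hypothesis sets must therefore be consistent at every level at once. Does such a convex loss exist? How close can the familiar families come?

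This paper answers both questions. We measure failure by the *error floor*, the excess zero-one error that can remain as the surrogate error tends to zero. Table 1 summarizes the results.

Table 1: Smallest achievable worst-case error floor, $\inf_\ell\sup_\Lambda$, for $n\ge3$.

| Class of convex losses | Value | Result |
|---|---|---|
| Differentiable at the origin | $1/5$ if $n=3$, $\ 1/3$ if $n\ge4$ | Theorem 2 |
| Symmetric and shift-invariant | in $[\frac13-\frac1{2n},\frac13]$ | Theorem 4 |
| Symmetric, sum-to-zero constraint, $n\ge4$ | in $[\frac13-\frac1{2n},\frac13]$ | Theorem 4 |
| All | $0$ | Theorem 7 |

A symmetric convex loss that works at every level must thus have a kink at the origin. It must also depend on the common shift of the scores, which has no effect on the prediction. The following loss of the score vector $s$ has both properties and works:

$$
\log\sum_{y'}e^{s_{y'}}-s_y+2\Big(\sum_{y'}s_{y'}-(n-2)\min_{y'}s_{y'}\Big)_+ .
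$$

Its bound does not depend on $n$. For unbounded scores it reduces to the known bound $\sqrt{2r}$ for the logistic loss.

**Previous work.** Multi-class calibration was developed by Zhang [2004] and Tewari and Bartlett [2007], and calibration functions were computed by Pires and Szepesvári [2016]. The error floor is a version of the level-$\eta$ consistency of Osokin et al. [2017], which Struminsky et al. [2018] studied for scores restricted to a subspace. Ben-David et al. [2012] and Long and Servedio [2013] exhibited failures of convex surrogates on linear classes. Those failures come from the coupling between different inputs, whereas ours occur at a single input. Our construction uses the classical exact penalty by a distance function [Clarke, 1983]. We average an input-dependent constant by Hölder's inequality, as in Mao et al. [2025].

**Structure of this paper.** Section 2 gives the definitions, and Section 3 compares our results with the closest work. Section 4 presents the lower bounds and Section 5 the construction. The remaining proofs are in the appendix.

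## 2 Preliminaries

Let $\mathcal Y=\{1,\dots,n\}$, and let $\Delta$ be the probability simplex, with vertices $e_y$. A hypothesis $h$ assigns a score vector $h(x)\in\mathbb R^n$ to each input. A label $j$ is a *top label* of $s\in\mathbb R^n$ if $s_j=\max_ys_y$. The prediction $\mathsf h(x)$ is a top label of $h(x)$, chosen by any fixed rule.

A loss is a real-valued function $\ell(s,y)$ that is continuous in $s$. When scores are unbounded, we also assume that it is bounded below. Convexity, differentiability and Lipschitz continuity refer to $s$. The loss is *symmetric* if it is unchanged when the same permutation is applied to the label and to the coordinates of $s$. It is *shift-invariant* if $\ell(s+c\mathbf 1,y)=\ell(s,y)$ for all $c\in\mathbb R$.

The *score set* of $\mathcal H$ at $x$ is $\{h(x):h\in\mathcal H\}$. For a bounded hypothesis set $\overline{\mathcal H}$ it is $Q_{\Lambda(x)}$, and under the sum-to-zero constraint we take it to be $Q^0_{\Lambda(x)}$, where

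$$
Q_\Lambda=[-\Lambda,\Lambda]^n,\qquad Q^0_\Lambda=\Big\{s\in Q_\Lambda:\sum_ys_y=0\Big\}.
$$

Here $\Lambda(x)\in(0,\infty]$ and $Q_\infty=\mathbb R^n$. Below, $K$ denotes one of these sets. For $p\in\Delta$, let

$$
\mathcal C_\ell(s,p)=\sum_yp_y\ell(s,y),\qquad \Delta\mathcal C_{\ell,K}(s,p)=\mathcal C_\ell(s,p)-\inf_{s'\in K}\mathcal C_\ell(s',p),\qquad \delta(p,j)=\max_yp_y-p_j .
$$

We call $\Delta\mathcal C_{\ell,K}$ the *conditional regret*.

Given a distribution with conditional probabilities $p(x)$, write $\mathcal R_\ell(h)$ for the expected loss and $\mathcal R^*_\ell(\mathcal H)$ for its infimum over $\mathcal H$. The *minimizability gap* is $\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x[\inf_{h\in\mathcal H}\mathcal C_\ell(h(x),p(x))]$. We abbreviate

$$
\mathcal E_\ell(h)=\mathcal R_\ell(h)-\mathcal R_\ell^*(\mathcal H)+\mathcal M_\ell(\mathcal H),
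$$

which is the expected conditional regret. Every label can be predicted at every input, so $\mathcal E_{\ell_{0-1}}(h)=\mathbb E_x[\delta(p(x),\mathsf h(x))]$. An *$\mathcal H$-consistency bound* is an inequality

$$
\mathcal E_{\ell_{0-1}}(h)\le\Gamma(\mathcal E_\ell(h))\qquad\text{for all }h\in\mathcal H, \tag{1}
$$

with $\Gamma$ non-decreasing. All functions of $x$ are assumed measurable.

For $\Lambda<\infty$, the *error floor* of $\ell$ on $K$ is

$$
\varepsilon_\ell(K)=\max\big\{\delta(p,j):\ p\in\Delta,\ s\text{ minimizes }\mathcal C_\ell(\cdot,p)\text{ on }K,\ j\text{ is a top label of }s\big\}.
$$

The next lemma, proved in Appendix A, shows that this is the best possible value of $\Gamma(0+)$, whatever the tie-breaking rule.

**Lemma 1.**

(a) *Suppose that $K$ is the score set at some input and that (1) holds for all distributions concentrated on that input. Then $\delta(p,j)\le\Gamma(\Delta\mathcal C_{\ell,K}(s,p)+)$ for all $p\in\Delta$, all $s\in K$ and all top labels $j$ of $s$. In particular, $\Gamma(0+)\ge\varepsilon_\ell(K)$ if $K$ is bounded.*

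(b) *If $K$ is bounded and is the score set at every input, then (1) holds for all distributions with a concave $\Gamma$ such that $\Gamma(0+)=\varepsilon_\ell(K)$.*

The distributions in part (a) have zero minimizability gaps.

## 3 Comparison with previous work

Awasthi et al. [2022a] proved tight bounds for bounded hypothesis sets in binary classification. The multi-class results of Awasthi et al. [2022b] and Mao et al. [2023b, 2024] for comp-sum and constrained losses assume unbounded scores. Zheng et al. [2023] treat bounded linear models under an assumption on the distribution. Cao et al. [2025] and Mohri and Zhong [2026] showed that, with unbounded scores, smooth convex losses can even admit linear bounds. Theorem 2 shows that, for $n\ge3$, smoothness is incompatible with consistency at every level.

The closest results are [MMZ, Theorems 6 and 9, Corollary 8]. They assert bounds with $\Gamma(0+)=0$ at every level for the logistic and sum exponential losses, and later work cites the bounded-set guarantees as established [Cortes et al., 2025]. Both losses are convex and differentiable, so Theorem 2 shows that these statements fail for $n\ge3$.

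The conflict can be checked by hand. Let $n=3$, $R=e^{2\Lambda}$ and $p=(R+1,R,0)/(2R+1)$. At $s=(\Lambda,\Lambda,-\Lambda)$, the gradient of the conditional logistic risk is $(-1,0,1)/(2R+1)$. Thus $s$ is a minimizer on $Q_\Lambda$, although the suboptimal label $2$ is a top label.

The proof of [MMZ, Theorem 5] treats every probability vector with entries in a certain interval as an attainable softmax output. Attainability also requires all ratios of entries to be at most $e^{2\Lambda}$. Similarly, the proof of [MMZ, Theorem 13] for the constrained exponential loss overlooks the case $\tau_1=\tau_2=\Lambda$, in which the allowed interval of perturbations is $\{0\}$. Proposition 6 gives the exact floor of that loss.

Our lower bounds show that no other differentiable convex loss, and no other symmetric shift-invariant convex loss, would make such statements true. We know of no earlier lower bound of this kind. Nor do we know of an earlier convex loss with a valid bound on $Q_\Lambda$ for every $\Lambda$ when $n\ge3$.

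## 4 Lower bounds

### 4.1 Differentiable losses

For $n\ge3$ and $z\ge0$, define

$$
b_n(z)=\max\Big\{0,\ \min\Big\{\frac{1-4z}{3},\ \frac{n-2-4nz}{n+2}\Big\}\Big\}.
$$

Thus $b_3(0)=1/5$, and $b_n(0)=1/3$ for $n\ge4$.

**Theorem 2 (exact barrier for differentiable losses).** *Let $n\ge3$. Every convex loss that is differentiable at the origin, symmetric or not, satisfies*

$$
\liminf_{\Lambda\to0}\varepsilon_\ell(Q_\Lambda)\ge b_n(0).
$$

*Conversely, the loss $\frac12\|s+\theta\mathbf 1-e_y\|_2^2$ with $\theta=(1-b_n(0))/2$ has floor at most $b_n(0)$ on $Q_\Lambda$ for every finite $\Lambda$.*

On a small cube, a differentiable loss is nearly linear. In the typical case, it sends each score to $\pm\Lambda$ according to whether $p_y$ exceeds a threshold $\theta$. Two labels above the threshold tie, which can cost $1-2\theta$. If no label is above it, all labels tie, which can cost about $\theta$. The two costs balance at $1/3$.

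The next result gives the exact answer at a fixed level for smooth losses of Fenchel–Young form [Blondel et al., 2020], a family that includes the logistic loss. Here the loss may be chosen with knowledge of $\Lambda$.

**Theorem 3 (exact floor at a given level).** *Let $n\ge3$ and $\beta,\Lambda\in(0,\infty)$. Consider the losses $\ell(s,y)=\varphi(s)-s_y$, where $\varphi$ is convex and permutation-invariant and $\nabla\varphi$ is $\beta$-Lipschitz in the Euclidean norm. The minimum of $\varepsilon_\ell(Q_\Lambda)$ over these losses is $b_n(\beta\Lambda)$. In particular, a zero floor is achievable if and only if $\beta\Lambda\ge\frac{n-2}{4n}$.*

Both theorems are proved in Appendix B.

### 4.2 Extension to non-smooth losses: shift invariance and constraints

Max losses, sum losses and comp-sum losses depend only on differences of scores, so they are shift-invariant. A loss defined on the sum-to-zero hyperplane extends to a shift-invariant loss by centering the scores. We can therefore treat both settings together. In this subsection, $K_\Lambda$ denotes either $Q_\Lambda$ with $n\ge3$, or $Q_\Lambda^0$ with $n\ge4$.

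**Theorem 4 (barrier for shift-invariant and constrained losses).** *Every symmetric, shift-invariant convex loss satisfies*

$$
\liminf_{\Lambda\to0}\varepsilon_\ell(K_\Lambda)\ge\frac13-\frac1{2n}.
$$

*Conversely, some non-negative loss in this class has floor at most $1/3$ on $K_\Lambda$ for every finite $\Lambda$.*

If the smallest level $\Lambda_0$ is positive and known, one could tune the loss to it. Within this class, the price of doing so is then paid at every level.

**Theorem 5 (cost of tuning).** *Let $\ell$ be symmetric, shift-invariant, convex and $L$-Lipschitz in $\|\cdot\|_\infty$, with $\varepsilon_\ell(K_{\Lambda_0})=0$. Suppose that the score set at some input is $K_\Lambda$, for any $\Lambda\in(0,\infty]$. If (1) holds for all distributions with $\Gamma(r)=\sqrt{cr}$, then $c\ge1/(4L\Lambda_0)$.*

**Example: constrained exponential loss.** The following computation also shows that the restriction $n\ge4$ is necessary in the constrained case.

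**Proposition 6.** *For $\ell(s,y)=\sum_{y'\ne y}e^{s_{y'}}$, the floor on $Q^0_\Lambda$ is $0$ if $n=3$, and $(2e^{-n\Lambda/(n-2)}-1)_+$ if $n\ge4$. For $n\ge4$, it vanishes if and only if $\Lambda\ge(1-\frac2n)\log2$.*

The proofs are in Appendix C.

## 5 A convex loss for all bounded hypothesis sets

### 5.1 $\overline{\mathcal H}$-consistency bounds

We need to keep two scores from reaching $+\Lambda$ together, without knowing $\Lambda$. The idea is to read the level from the smallest score. Define

$$
\rho(s)=\sum_ys_y-(n-2)\min_ys_y,\qquad \mathcal K=\{s:\rho(s)\le0\}.
$$

The set $\mathcal K$ is a closed convex cone. If the smallest score is $-\Lambda$, then $s\in\mathcal K$ says that the heights of the scores above $-\Lambda$ sum to at most $2\Lambda$.

A *cone penalty* is a convex function $\pi:\mathbb R^n\to\mathbb R_+$ that vanishes on $\mathcal K$ and satisfies $\pi\ge4\operatorname{dist}_\infty(\cdot,\mathcal K)$. One example is $4\operatorname{dist}_\infty(\cdot,\mathcal K)$ itself. Another is $2\rho_+$, because $\rho(s-c\mathbf 1)=\rho(s)-2c$. Let

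$$
\ell_{\log}(s,y)=\log\sum_{y'}e^{s_{y'}}-s_y,\qquad \ell^\pi_{\log}(s,y)=\ell_{\log}(s,y)+\pi(s).
$$

The loss $\ell^\pi_{\log}$ is convex and non-negative, and it does not depend on $\Lambda$.

**Theorem 7 ($\overline{\mathcal H}$-consistency bound at every level).** *Let $n\ge2$, let $\pi$ be a cone penalty, and let $\overline{\mathcal H}$ have score sets $Q_{\Lambda(x)}$ with $\Lambda(x)\in(0,\infty]$. For every distribution with $\mathbb E[1/\Lambda(x)]<\infty$ and every $h\in\overline{\mathcal H}$ with finite surrogate risk,*

$$
\mathcal E_{\ell_{0-1}}(h)\le\sqrt{\big(2+\mathbb E[1/\Lambda(x)]\big)\,\mathcal E_{\ell^\pi_{\log}}(h)} .
$$

*In particular, if $\Lambda_{\min}=\inf_x\Lambda(x)>0$, the constant $2+1/\Lambda_{\min}$ is valid for all distributions.*

The proof uses the fact that the penalty turns each cube into the simplex $A_\Lambda=\{a\in\mathbb R_+^n:\sum_ya_y=2\Lambda\}$. Write $\operatorname{osc}(s)=\max_ys_y-\min_ys_y$.

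**Lemma 8.** *Let $\Lambda<\infty$, let $\pi$ be a cone penalty, and suppose that $|\ell(s,y)-\ell(s',y)|\le\operatorname{osc}(s-s')$ for all $s,s',y$. Then, for every $s\in Q_\Lambda$, there is $a\in A_\Lambda$ such that every top label of $s$ is a top label of $a$ and*

$$
\Delta\mathcal C_{\ell+\pi,Q_\Lambda}(s,p)\ge\Delta\mathcal C_{\ell,A_\Lambda}(a,p)\qquad\text{for all }p\in\Delta.
$$

The lemma is proved in Appendix D. The logistic loss satisfies its hypothesis.

*Proof of Theorem 7.* By the Cauchy–Schwarz inequality over $x$, it suffices to prove

$$
\delta(p,j)^2\le(2+1/\Lambda)\,\Delta\mathcal C_{\ell^\pi_{\log},Q_\Lambda}(s,p) \tag{2}
$$

for all $p\in\Delta$, all $s\in Q_\Lambda$ and all top labels $j$ of $s$. Let $i$ be a most likely label.

First let $\Lambda<\infty$. By Lemma 8, we may replace the regret in (2) by the logistic regret on $A_\Lambda$ of a point $a$ with top label $j$. Let $a^*$ be a minimizer on $A_\Lambda$, and let $q,q^*$ be the softmax vectors of $a,a^*$. The gradient of the risk at $a^*$ is $q^*-p$. The optimality conditions give $\lambda\in\mathbb R$ and $\mu\in\mathbb R^n_+$ with

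$$
q^*-p=\mu-\lambda\mathbf 1,\qquad \mu_ya_y^*=0\quad\text{for all }y .
$$

The Bregman divergence of log-sum-exp is a relative entropy, and $a$ and $a^*$ have the same sum. Hence

$$
\Delta\mathcal C_{\ell_{\log},A_\Lambda}(a,p)=\mathrm{KL}(q^*\|q)+\langle q^*-p,a-a^*\rangle=\mathrm{KL}(q^*\|q)+\langle\mu,a\rangle . \tag{3}
$$

Since $q_j\ge q_i$, Pinsker's inequality gives

$$
p_i-p_j\le q_i^*-q_j^*+\mu_j\le\|q^*-q\|_1+\mu_j\le\sqrt{2\,\mathrm{KL}(q^*\|q)}+\mu_j . \tag{4}
$$

We claim that $\mu_j^2\le\langle\mu,a\rangle/\Lambda$. Assume that $\mu_j>0$. Then $a_j^*=0$, so $q^*_j$ is the smallest entry of $q^*$. For every $y$,

$$
\mu_y+p_y=q_y^*+\lambda\ge q_j^*+\lambda=\mu_j+p_j\ge\mu_j .
$$

Taking $y$ with $a_y^*>0$ shows that $\mu_j\le1$. Multiplying by $a_y$ and summing over $y$ gives

$$
\langle\mu,a\rangle\ge2\Lambda\mu_j-\langle p,a\rangle\ge2\Lambda\mu_j-a_j .
$$

We also have $\langle\mu,a\rangle\ge\mu_ja_j$. Adding $\mu_j$ times the first inequality to the second yields $(1+\mu_j)\langle\mu,a\rangle\ge2\Lambda\mu_j^2$, which proves the claim. Now (2) follows from (3), (4) and the Cauchy–Schwarz inequality.

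If $\Lambda=\infty$, every score vector has a shift in $\mathcal K$, so the infimum of the penalized risk is the entropy of $p$. With $q$ the softmax of $s$, the regret is then at least $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2\ge\frac12(p_i-p_j)^2$. ∎

Neither term of the constant can be dropped.

**Theorem 9 (tightness).** *Suppose that the score set at some input is $Q_\Lambda$, and that (1) holds for all distributions with $\Gamma(r)=\sqrt{cr}$.*

(a) *For $\ell^\pi_{\log}$ with any cone penalty, $c\ge1/\Lambda$ if $\Lambda<\infty$, and $c\ge2$ if $\Lambda=\infty$.*

(b) *For any loss that is $L$-Lipschitz in $\|\cdot\|_\infty$, even a non-convex one tuned to $\Lambda$, $c\ge1/(L\Lambda)$.*

With $\pi=4\operatorname{dist}_\infty(\cdot,\mathcal K)$, our loss is $6$-Lipschitz. Its constant $2+1/\Lambda$ is therefore within an absolute factor of the best constant for $6$-Lipschitz losses, simultaneously for all $n$ and all $\Lambda\le1$. By contrast, Theorem 5 forces $c\ge1/(24\Lambda_0)$ at every level on a $6$-Lipschitz symmetric shift-invariant convex loss that is consistent at $\Lambda_0$.

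**Example: linear models without bias.** Let $h(x)_y=w_y\cdot x$ with $\|w_y\|_2\le W$, on $\mathbb R^d\setminus\{0\}$. Then $\Lambda(x)=W\|x\|_2$ takes every positive value, so the lower bounds on $Q_\Lambda$ all apply to this one hypothesis set. Bounds that depend on $\inf_x\Lambda(x)$ are vacuous here. If $x$ is standard Gaussian and $d\ge3$, then $\mathbb E\|x\|_2^{-2}=1/(d-2)$, and Theorem 7 holds with the constant $2+1/(W\sqrt{d-2})$.

### 5.2 Extension to comp-sum losses

The same penalty removes the floor of other comp-sum losses, including non-convex ones.

**Theorem 10 (penalized comp-sum losses).** *Let $\ell(s,y)=\Phi(e^{s_y}/\sum_{y'}e^{s_{y'}})$, where $\Phi$ is continuously differentiable and $-1\le u\Phi'(u)<0$ on $(0,1)$. Then $\varepsilon_{\ell+\pi}(Q_\Lambda)=0$ for every cone penalty $\pi$, every $n\ge2$ and every finite $\Lambda$.*

This covers the generalized cross-entropy loss, the mean absolute error loss, and the loss with $\Phi(u)=(1-u)^2$ introduced by MMZ. By Lemma 1(b), each penalized loss admits a bound with $\Gamma(0+)=0$ at every constant level. Theorems 9 and 10 are proved in Appendix D.

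## 6 Discussion

The common shift of the scores is usually removed, either by a shift-invariant loss or by a sum-to-zero constraint. For bounded hypothesis sets this direction is useful, because it lets a convex loss detect the level $\Lambda(x)$ from the scores. Theorems 4 and 5 quantify what symmetric losses give up by discarding it.

Our results have three limits. First, the constants in Table 1 are reached as $\Lambda\to0$, and Theorem 3 shows how the optimal floor decreases at larger levels. Second, Theorem 4 assumes symmetry and leaves a window of width $1/(2n)$. Third, the penalty changes the minimizability gap. For a class that couples different inputs, the new gap may exceed that of the logistic loss, and we make no claim comparing the two.

## 7 Conclusion

For $n\ge3$, no differentiable convex loss and no symmetric shift-invariant convex loss is consistent on all bounded hypothesis sets. The best worst-case floor is exactly $1/3$ in the first class when $n\ge4$, and it tends to $1/3$ with $n$ in the second. Convexity itself is not the obstacle. One polyhedral penalty gives the logistic loss a square-root bound at every level, with a constant independent of the number of classes.

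## A Basic tools

We use three standard facts about a finite convex function $f$ on $\mathbb R^n$.

1. Its subdifferential is non-empty and locally bounded, and has a closed graph [Rockafellar, 1970, §§23–24]. Hence, if $f$ is differentiable at $0$, all subgradients at points near $0$ are close to $\nabla f(0)$.

2. A point $s$ minimizes $f$ on $Q_\Lambda$ if and only if some $G\in\partial f(s)$ satisfies
$$
G_y\le0\ \text{ whenever }s_y>-\Lambda,\qquad G_y\ge0\ \text{ whenever }s_y<\Lambda . \tag{5}
$$
On $Q_\Lambda^0$, the same holds with $G\in\partial f(s)+\mathbb R\mathbf 1$ [Rockafellar, 1970, §§27–28].

3. If $\nabla f$ is $\beta$-Lipschitz, then $\|\nabla f(s)-\nabla f(s')\|_2^2\le\beta\langle\nabla f(s)-\nabla f(s'),s-s'\rangle$ [Nesterov, 2004, Theorem 2.1.5].

*Proof of Lemma 1.* (a) Choose $s^j\in K$ whose only top label is $j$. For $\eta\in(0,1)$, the point $(1-\eta)s+\eta s^j\in K$ also has $j$ as its only top label. Apply (1) to a hypothesis with this score vector and to the distribution with conditional probabilities $p$. Then let $\eta\to0$.

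(b) Let $\varepsilon=\varepsilon_\ell(K)$ and $\eta>0$. The triples $(p,s,j)$ with $j$ a top label of $s\in K$ and $\delta(p,j)\ge\varepsilon+\eta$ form a compact set. On this set the regret is continuous and positive, so it is at least some $c_\eta>0$. Therefore $\delta(p,j)\le\varepsilon+\eta+\Delta\mathcal C_{\ell,K}(s,p)/c_\eta$ whenever $j$ is a top label of $s$. Take expectations and set $\Gamma(r)=\inf_{\eta>0}(\varepsilon+\eta+r/c_\eta)$. ∎

## B Proofs for differentiable losses

### B.1 The upper bounds in Theorems 2 and 3

Consider $\ell(s,y)=\frac\beta2\|s\|_2^2+\theta\sum_is_i-s_y$. Its minimizer on $Q_\Lambda$ is obtained by clipping each $(p_i-\theta)/\beta$ to $[-\Lambda,\Lambda]$. Put $\theta_\pm=\theta\pm\beta\Lambda$.

Suppose that $j$ is a top label and $p_i>p_j$. Then $s_i=s_j\in\{\Lambda,-\Lambda\}$. If $s_j=\Lambda$, then $p_j\ge\theta_+$, so $\delta(p,j)\le1-2\theta_+$. If $s_j=-\Lambda$, then all probabilities are at most $\theta_-$, so $p_j\ge\max\{0,1-(n-1)\theta_-\}$. Hence

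$$
\varepsilon_\ell(Q_\Lambda)\le\max\big\{0,\ 1-2\theta_+,\ \min\{\theta_-,n\theta_--1\}\big\}. \tag{6}
$$

For $\varepsilon,z\ge0$ and $\vartheta=\frac{1-\varepsilon}2-2z$, rearranging gives

$$
\min\{\vartheta,n\vartheta-1\}\le\varepsilon\iff\varepsilon\ge b_n(z). \tag{7}
$$

For Theorem 3, choose $\theta$ so that $\theta_+=(1-b_n(\beta\Lambda))/2$, and apply (6) and (7). For Theorem 2, take $\beta=1$ and $\theta=(1-b_n(0))/2$, which gives the stated loss up to an additive constant. Then use $\theta_-\le\theta\le\theta_+$ in (6), and apply (7) with $z=0$. ∎

### B.2 The lower bound in Theorem 2

Let $\varepsilon=\liminf_{\Lambda\to0}\varepsilon_\ell(Q_\Lambda)$. Assume that $\varepsilon<1/3$, and put $\theta=(1-\varepsilon)/2>1/3$. We show that then $n=3$ and $\varepsilon\ge1/5$.

Let $g_i(p)$ be the $i$-th partial derivative of $\mathcal C_\ell(\cdot,p)$ at $0$. It is linear in $p$. Facts 1 and 2 give two rules for a fixed $p$.

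- If $g_i(p)\ne0$, then for all small $\Lambda$ every minimizer has $s_i=-\Lambda\operatorname{sign}g_i(p)$.
- If $g_i(p)=0$ for all $i$, then $s=0$ is a minimizer for every $\Lambda$, and all labels are top labels.

**Step 1: signs.** If $\delta(p,i)>\varepsilon$, then $g_i(p)\ge0$. Otherwise $s_i=\Lambda$ for all small $\Lambda$, and $i$ is a top label.

The vertices of the polytope $\{p\in\Delta:p_i\le\theta\}$ are $e_j$ and $\theta e_i+(1-\theta)e_j$ for $j\ne i$. Each is a limit of points with $\delta(p,i)>\varepsilon$. Thus $g_i\ge0$ on this polytope. Unless $g_i$ vanishes identically, it is positive on the relative interior.

**Step 2: scores at the lower bound.** Let $Z=\{i:g_i\equiv0\}$. Put $Z'=Z$ if $Z\neq\emptyset$, and $Z'=\{n\}$ otherwise.

Suppose that $0<p_i<\theta$ for all $i$. By Step 1, for small $\Lambda$ all scores outside $Z$ equal $-\Lambda$. Some label in $Z'$ is therefore a top label. Since $\theta>1/n$, such $p$ are dense among those with $\max_yp_y\le\theta$. We conclude that

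$$
\varepsilon\ge\max_yp_y-\max_{j\in Z'}p_j\qquad\text{whenever }\max_yp_y\le\theta . \tag{8}
$$

Relabel so that $Z'=\{k+1,\dots,n\}$. If $k\ge3$, then (8) with $p=(\frac13,\frac13,\frac13,0,\dots,0)$ contradicts $\varepsilon<1/3$. If $k=2$ and $n=3$, then (8) with $p=(\theta,\theta,1-2\theta)$ gives $\varepsilon\ge3\theta-1$, that is, $\varepsilon\ge1/5$.

**Step 3: the remaining cases are impossible.** Now $k\le1$, or $k=2$ and $n\ge4$. In both cases $|Z'|\ge2$, so $Z'=Z$.

We have $g_i(e_i)\le0$ for every $i$. Otherwise, at $p=e_i$ we would have $s_i=-\Lambda$ for small $\Lambda$, and the floor would be $1$. By Step 1, we also have $g_i(e_j)\ge0$ for $j\ne i$. Hence each of $g_1,g_2$ has a zero on the edge $[e_1,e_2]$.

If $k\le1$, all the $g_i$ vanish at a common point of that edge. The second rule, applied to label $3$, gives $\varepsilon\ge1/2$.

Let $k=2$ and $n\ge4$. On the first three coordinates, write $g_1=(-a,b,c)$ and $g_2=(b',-a',c')$, where all six numbers are non-negative.

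If $aa'<bb'$, choose $p\in[e_1,e_2]$ with $a/b<p_2/p_1<b'/a'$, where $b'/0=\infty$. Then $g_1(p)>0$ and $g_2(p)>0$. For small $\Lambda$, a label in $Z$ is a top label, so $\varepsilon\ge1/2$.

If $aa'\ge bb'$, the cross product of the two rows,

$$
(bc'+a'c,\ b'c+ac',\ aa'-bb'),
$$

is non-negative, and both $g_1$ and $g_2$ vanish on it. If it is non-zero, normalize it to a probability vector. If it is zero, the rows are linearly dependent, so they have a common zero on $[e_1,e_2]$. Either way, all the $g_i$ vanish at some $p$ supported on $\{1,2,3\}$. The second rule, applied to label $4$, gives $\varepsilon\ge1/3$. Every case contradicts our assumption. ∎

### B.3 The lower bound in Theorem 3

Let $\varepsilon=\varepsilon_\ell(Q_\Lambda)$. We may assume that $\varepsilon<1$. Let $\psi(c)$ be the common value of the partial derivatives of $\varphi$ at $c\mathbf 1$.

If $\psi(\Lambda)<0$, then $\Lambda\mathbf 1$ is a minimizer for every $p$, and $\varepsilon=1$. So there is a smallest $c\in[-\Lambda,\Lambda]$ with $\psi(c)\ge0$. Put $\theta_0=\psi(c)$. By continuity, $c=-\Lambda$ or $\theta_0=0$.

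**Ties at $-\Lambda$.** We claim that

$$
\varepsilon\ge\min\{\theta_0,n\theta_0-1\}. \tag{9}
$$

This is trivial if $\theta_0\le1/n$. Otherwise $c=-\Lambda$, and by (5) the point $-\Lambda\mathbf 1$ is a minimizer whenever $\max_yp_y\le\theta_0$. In particular $\theta_0<1$. Take $p_1=\theta_0$ and $p_n=\max\{0,1-(n-1)\theta_0\}$, and spread the remaining mass evenly over the other labels. All entries are at most $\theta_0$, and $\delta(p,n)$ equals the right side of (9).

**Ties at $+\Lambda$.** Let $s$ minimize $\varphi$ on the face $\{s\in Q_\Lambda:s_1=s_2=\Lambda\}$, and put $\theta_1=\partial_1\varphi(s)=\partial_2\varphi(s)$. For $i\ge3$, optimality gives $\partial_i\varphi(s)(s_i-c)\le0$. We also have $\theta_0(s_i-c)\ge0$. Fact 3, applied to $s$ and $c\mathbf 1$, therefore gives

$$
2(\theta_1-\theta_0)^2\le2\beta(\theta_1-\theta_0)(\Lambda-c).
$$

Hence $\theta_1\le\theta'$, where $\theta'=\theta_0+2\beta\Lambda$. If $\theta'\le1/2$, then $s$ satisfies (5) for $p=(1-\theta',\theta',0,\dots,0)$, so $\varepsilon\ge1-2\theta'$. This inequality is trivial if $\theta'>1/2$.

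Thus $\theta_0\ge\frac{1-\varepsilon}2-2\beta\Lambda$. Together with (9) and (7), this gives $\varepsilon\ge b_n(\beta\Lambda)$. ∎

## C Proofs for shift-invariant and constrained losses

### C.1 A criterion for a tie

Let $\ell$ be symmetric, shift-invariant and convex. Every subgradient of $\ell(\cdot,y)$ then has coordinate sum zero. Put

$$
w=(1,1,-\kappa,\dots,-\kappa),\qquad \omega=\Big(-\tfrac12,-\tfrac12,\tfrac1{n-2},\dots,\tfrac1{n-2}\Big),\qquad p^t=\Big(\tfrac{1+t}2,\tfrac{1-t}2,0,\dots,0\Big).
$$

Here $\kappa=1$ for $Q_\Lambda$, and $\kappa=2/(n-2)$ for $Q^0_\Lambda$. In both cases $\Lambda w\in K_\Lambda$; the second case uses $n\ge4$.

Average a subgradient of $\ell(\cdot,1)$ at $\Lambda w$ over the permutations of the labels $3,\dots,n$. The result is a subgradient of the form

$$
\Big(-u_\Lambda-v_\Lambda,\ u_\Lambda,\ \tfrac{v_\Lambda}{n-2},\dots,\tfrac{v_\Lambda}{n-2}\Big).
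$$

Exchanging its first two entries gives a subgradient of $\ell(\cdot,2)$ at the same point. So $\mathcal C_\ell(\cdot,p^t)$ has the subgradient

$$
G=\Big(-tu_\Lambda-\tfrac{1+t}2v_\Lambda,\ \ tu_\Lambda-\tfrac{1-t}2v_\Lambda,\ \ \tfrac{v_\Lambda}{n-2},\dots,\tfrac{v_\Lambda}{n-2}\Big)
$$

at $\Lambda w$. For $t\in[0,1)$, we obtain

$$
t|u_\Lambda|<\tfrac{1-t}2v_\Lambda\quad\Longrightarrow\quad\varepsilon_\ell(K_\Lambda)\ge t. \tag{10}
$$

Indeed, the first two entries of $G$ are then negative and the others are positive. Condition (5) holds for $G$ on $Q_\Lambda$, and for $G-G_3\mathbf 1$ on $Q_\Lambda^0$. So $\Lambda w$ is a minimizer, and $2$ is one of its top labels.

### C.2 Proof of Theorem 4

**Lower bound.** Let $\varepsilon=\liminf_{\Lambda\to0}\varepsilon_\ell(K_\Lambda)$. Choose $\Lambda_k\to0$ such that the floors converge to $\varepsilon$ and $(u_{\Lambda_k},v_{\Lambda_k})$ converges to some $(u,v)$.

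For $y\ne y'$, let $g^{y,y'}$ have entry $-u-v$ at $y$, entry $u$ at $y'$, and entry $v/(n-2)$ elsewhere. By Fact 1 and symmetry, $g^{y,y'}$ is a subgradient of $\ell(\cdot,y)$ at $0$. So is its average $\bar g^y$ over $y'$, which has entry $-(u+v)$ at $y$ and $(u+v)/(n-1)$ elsewhere. There are four cases.

*Case 1: $u+v\le0$.* If $1$ is a top label of $s$, then $\langle\bar g^1,s\rangle\ge0$, so $\ell(s,1)\ge\ell(0,1)$. For $p=e_1$, either $0$ is a minimizer or no minimizer has $1$ as a top label. In both cases $\varepsilon=1$.

*Case 2: $u+v>0$ and $v\le0$.* At the origin, $\mathcal C_\ell(\cdot,p^0)$ has the subgradients

$$
\tfrac12(g^{1,2}+g^{2,1})=v\,\omega,\qquad \tfrac12(\bar g^1+\bar g^2)=(u+v)\tfrac{n-2}{n-1}\,\omega .
$$

Their convex hull contains $0$. The origin is therefore a minimizer, and $\varepsilon\ge\delta(p^0,3)=1/2$.

*Case 3: $v>0$ and $-v<u\le v$.* For every $t<1/3$, the condition in (10) holds at $\Lambda_k$ for large $k$. Hence $\varepsilon\ge1/3$.

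*Case 4: $u>v>0$.* Let $\alpha=v/u\in(0,1)$. In the same way, (10) gives

$$
\varepsilon\ge\frac{\alpha}{2+\alpha}. \tag{11}
$$

Define $p$ by

$$
p_1=\frac1{2+\alpha},\qquad p_3=\dots=p_n=r=\frac{\alpha}{n-2+(n-1)\alpha},
$$

with the remaining mass on label $2$. This mass is positive, because $p_1<1/2$ and $(n-2)r<\alpha/(1+\alpha)<1/2$.

Consider the subgradient $p_1g^{1,2}+\sum_{y\ne1}p_yg^{y,1}$ of $\mathcal C_\ell(\cdot,p)$ at $0$. Its first entry is $u[-(1+\alpha)p_1+1-p_1]=0$. For $i\ge3$, its $i$-th entry is $u[-(1+\alpha)r+(1-r)\frac{\alpha}{n-2}]=0$. The entries sum to zero, so the second vanishes too. The origin is thus a minimizer, and $\varepsilon\ge\frac1{2+\alpha}-r$. Adding twice this inequality to (11) gives

$$
3\varepsilon\ge1-2r. \tag{12}
$$

If $\alpha\ge\frac{4n-6}{4n+3}$, then (11) gives $\varepsilon\ge\frac13-\frac1{2n}$. Otherwise, since $r$ increases with $\alpha$,

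$$
r<\frac{4n-6}{8n^2-15n}\le\frac3{4n}\qquad(n\ge3),
$$

and (12) gives the same bound.

**Upper bound.** Let $\tilde s$ be $s$ minus its mean, and take

$$
\ell(s,y)=\tfrac12\|\tilde s-e_y\|_2^2+\tfrac16\|\tilde s\|_1 .
$$

At a minimizer $s$ on $K_\Lambda$, condition (5) holds for a vector with entries $G_y=\tilde s_y-p_y+\sigma_y/6+c$. Here $c\in\mathbb R$ and $\sigma_y\in[-1,1]$, with $\sigma_y=\operatorname{sign}\tilde s_y$ when $\tilde s_y\neq0$.

If $s$ is constant, then $0$ is also a minimizer. There (5) forces $G=0$, so $\operatorname{osc}(p)\le1/3$.

Otherwise, let $j$ be a top label and let $m$ be a label with the lowest score. Then $G_j\le0\le G_m$, so $p_j\ge c+\frac16$ and $0\le p_m\le c-\frac16$. Hence $p_j\ge1/3$, and $\delta(p,j)\le\max\{0,1-2p_j\}\le1/3$. ∎

### C.3 Proof of Theorem 5

Let $f(\tau)=\mathcal C_\ell(\tau w,p^0)$. Averaging a score vector over the permutations that preserve $\{1,2\}$ does not increase $\mathcal C_\ell(\cdot,p^0)$. Up to a shift, the average equals $\tau w$ for some $\tau$, and $|\tau|\le\Lambda_0$ if the vector lies in $K_{\Lambda_0}$.

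Let $\tau^*$ minimize $f$ on $[-\Lambda_0,\Lambda_0]$. Then $\tau^*w$ is a minimizer on $K_{\Lambda_0}$. The floor is zero, so label $3$ is not a top label, and $\tau^*>0$. By convexity, $\tau^*$ minimizes $f$ on $(-\infty,\Lambda_0]$.

If $v_{\Lambda_0}>0$, then (10) with a small $t>0$ would give a positive floor. Hence $v_{\Lambda_0}\le0$, and $f$ has the subgradient $\langle v_{\Lambda_0}\omega,w\rangle=-(1+\kappa)v_{\Lambda_0}\ge0$ at $\Lambda_0$. It follows that $\tau^*w$ minimizes $\mathcal C_\ell(\cdot,p^0)$ on all of $\mathbb R^n$.

At every level, the regret of $s=0$ is therefore at most $f(0)-f(\tau^*)\le L\Lambda_0$. Lemma 1(a) with $j=3$ gives $1/4\le cL\Lambda_0$. ∎

### C.4 Proof of Proposition 6

The conditional risk is $\sum_y(1-p_y)e^{s_y}$. By (5), a point $s\in Q^0_\Lambda$ is a minimizer if and only if, for some $\nu$,

$$
(1-p_y)e^{s_y}\le\nu\ \text{ when }s_y>-\Lambda,\qquad (1-p_y)e^{s_y}\ge\nu\ \text{ when }s_y<\Lambda .
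$$

Let $j$ be a top label of a minimizer, and suppose that $p_i>p_j$. Since $s_j\ge0$, we have $(1-p_i)e^{s_i}<(1-p_j)e^{s_j}\le\nu$. This forces $s_i=\Lambda$, and hence $s_j=\Lambda$. For $n=3$ this is infeasible, so the floor is $0$.

For $n\ge4$, some label $m$ has $s_m\le-2\Lambda/(n-2)$. Then $(1-p_j)e^\Lambda\le\nu\le e^{-2\Lambda/(n-2)}$, which gives

$$
\delta(p,j)\le1-2p_j\le2e^{-n\Lambda/(n-2)}-1 .
$$

If the right side is positive, it is attained at $s=\Lambda w$ with $p_1=e^{-n\Lambda/(n-2)}$, $p_2=1-p_1$ and $\nu=e^{-2\Lambda/(n-2)}$. ∎

## D Proofs for the penalized losses

### D.1 Proof of Lemma 8

The hypothesis implies that $\ell$ is shift-invariant. For $a\in A_\Lambda$, the point $a-\Lambda\mathbf 1$ lies in $Q_\Lambda$, and $\rho(a-\Lambda\mathbf 1)=-(n-2)\min_ya_y\le0$. Hence

$$
\min_{Q_\Lambda}\mathcal C_{\ell+\pi}(\cdot,p)\le\min_{A_\Lambda}\mathcal C_\ell(\cdot,p). \tag{13}
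$$

Fix $s\in Q_\Lambda$. Let $d=\operatorname{dist}_\infty(s,\mathcal K)$, attained at $s'\in\mathcal K$, and let $m=\min_ys'_y\ge-\Lambda-d$. Define $b_y=(s_y-d-m)_+$. Then

$$
s_y-d\le b_y+m\le s_y'\le s_y+d .
$$

It follows that $\operatorname{osc}(b-s)\le2d$, and that

$$
\sum_yb_y\le\sum_y(s_y'-m)=\rho(s')-2m\le2\Lambda+2d .
$$

If $\sum_yb_y\le2\Lambda$, obtain $a\in A_\Lambda$ by adding a constant to $b$. Otherwise let $a=2\Lambda b/\sum_yb_y$, so that $0\le b_y-a_y\le2d$ for all $y$. In both cases $\operatorname{osc}(a-s)\le4d\le\pi(s)$, and therefore $\mathcal C_\ell(a,p)\le\mathcal C_{\ell+\pi}(s,p)$. Together with (13), this proves the inequality.

Finally, $a$ is obtained by applying one non-decreasing function to all coordinates of $s$. So every top label of $s$ is a top label of $a$. ∎

### D.2 Proof of Theorem 9

We apply Lemma 1(a) with $j=2$ throughout.

(a) Let $\Lambda<\infty$ and $p=e_1$. Take $s=(0,0,-\Lambda,\dots,-\Lambda)\in\mathcal K$. On $Q_\Lambda$, the loss for label $1$ is at least $\log(1+(n-1)e^{-2\Lambda})$. The regret of $s$ is therefore at most

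$$
\log\frac{2+(n-2)e^{-\Lambda}}{1+(n-1)e^{-2\Lambda}}=\Lambda+\log\frac{2e^\Lambda+n-2}{e^{2\Lambda}+n-1}\le\Lambda .
$$

Hence $1\le c\Lambda$.

For $\Lambda=\infty$, take $p=(\frac{1+t}2,\frac{1-t}2,0,\dots,0)$ and $s=(0,0,-M,\dots,-M)\in\mathcal K$. As $M\to\infty$, the regret tends to

$$
\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)=\tfrac{t^2}2+O(t^4).
$$

Letting $t\to0$ gives $c\ge2$.

(b) There is nothing to prove if $\Lambda=\infty$. Otherwise take $p=e_1$ and $s=0$. The regret is at most $L\Lambda$, so $1\le cL\Lambda$. ∎

### D.3 Proof of Theorem 10

The condition on $\Phi$ gives $|\Phi(u)-\Phi(u')|\le|\log u-\log u'|$. So $\ell$ inherits the hypothesis of Lemma 8 from the logistic loss.

Let $s$ minimize $\mathcal C_{\ell+\pi}(\cdot,p)$ on $Q_\Lambda$, and let $j$ be a top label of $s$. Lemma 8 gives a minimizer $a$ of $\mathcal C_\ell(\cdot,p)$ on $A_\Lambda$ with top label $j$. Let $q$ be its softmax vector, and suppose that $p_i>p_j$ for some $i$. We use the standard exchange argument [Zhang, 2004].

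If $a_i<a_j$, exchanging these two coordinates changes the risk by $(p_i-p_j)(\Phi(q_j)-\Phi(q_i))<0$.

If $a_i=a_j$, the direction $e_i-e_j$ is feasible, because $a_j\ge2\Lambda/n>0$. The derivative of $q$ in this direction is $q_i(e_i-e_j)$. The derivative of the risk is therefore $(p_i-p_j)\,q_i\,\Phi'(q_i)<0$.

Both cases contradict the optimality of $a$. Hence $\delta(p,j)=0$. ∎
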